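# Online Private Query Release Beats Composition Exactly for Glivenko–Cantelli Classes, and Sometimes Only Barely

Claude

*Autonomous unpublished manuscript*

## Abstract

Any $T$ statistical queries can be answered privately, to constant accuracy, from $O(\Gamma)$ records, where $\Gamma=\sqrt{T\ln(1/\delta)}$. If the queries come from a class that obeys a uniform law of large numbers (a *GC class*) and are given in advance, then $O(\log^2T)$ records suffice, and $O(1)$ suffice for small average error. Cohen et al. (2024) showed that thresholds need $\Omega(\log T)$ records when the queries arrive one at a time. We determine how large this online cost can be for a fixed GC class. For $[0,1]$-valued queries, $\varepsilon=1$ and $\exp(-T^{o(1)})\le\delta\le1/T$, we prove the following.

- For every function $\omega(T)\to\infty$, some GC class needs $\Gamma/\omega(T)$ records online. This holds even for non-adaptive queries and a small constant average error.
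- For every $p>2$, some class with fat-shattering dimension $O(\gamma^{-p})$ needs $\Omega(T^{-1/p}\,\Gamma)$ records online.
- Every GC class can be answered to any fixed accuracy from $o(\Gamma)$ records, even when the queries are adaptive. No other class has this property.

## 1 Introduction

A curator who answers queries as they arrive knows less than one who sees the whole workload first. Cohen et al. (2024) proved that under differential privacy this matters even for threshold queries, although the cost there is only logarithmic in the number of queries. One may hope that the cost is similarly mild for every statistically simple class. We show that it can consume almost all of the benefit of simplicity, but never all of it.

A *query* is a function $q:X\to[0,1]$, and $q(D)$ is its average over a dataset $D\in X^n$. Two datasets are *neighbors* if they differ by replacing one record. An algorithm knows a class $Q$, holds $D$, and returns answers $a_1,\dots,a_T$ to queries $q_1,\dots,q_T\in Q$.

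**Definition 1 (Dwork et al., 2006; Bun et al., 2017).** In the *offline* model all queries are given at the start. In the *online* model they are fixed in advance, but $q_{t+1}$ is revealed only after $a_t$ is returned. In the *adaptive* model an analyst chooses $q_{t+1}$ after seeing $a_1,\dots,a_t$. The algorithm is *$(\varepsilon,\delta)$-DP* if for every query sequence (or analyst), all neighbors $D,D'$ and every set $E$ of transcripts,
$$\Pr_D[E]\le e^\varepsilon\Pr_{D'}[E]+\delta .$$

The algorithm is *$\alpha$-accurate on average* if $\mathbb E\,\frac1T\sum_t|a_t-q_t(D)|\le\alpha$ on every input. It is *$\alpha$-accurate everywhere* if, on every input, $\max_t|a_t-q_t(D)|\le\alpha$ with probability at least $1-\alpha$. After clipping answers to $[0,1]$, the second property implies the first with $2\alpha$.

Unless stated otherwise, *private* means $(1,\delta)$-DP, where $\delta=\delta(T)$ satisfies $\ln T\le\ln(1/\delta)\le T^{o(1)}$. We write
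$$\Gamma=\sqrt{T\ln(1/\delta)}.$$
Asymptotic notation refers to $T\to\infty$ with the class and the accuracy fixed. We make the usual measurability assumptions and do not restrict running time.

**Definition 2.** Points $x^1,\dots,x^m$ are *$\gamma$-shattered* by $Q$ if there are witnesses $r_1,\dots,r_m$ such that for every $I\subseteq[m]$, some $q\in Q$ has $q(x^i)\ge r_i+\gamma$ for $i\in I$ and $q(x^i)\le r_i-\gamma$ for $i\notin I$. The largest such $m$ is the *fat-shattering dimension* $\mathrm{fat}_\gamma(Q)$. We call $Q$ a *Glivenko–Cantelli (GC) class* if $\mathrm{fat}_\gamma(Q)<\infty$ for every $\gamma>0$.

These are exactly the classes with distribution-free uniform convergence (Alon et al., 1997). For Boolean queries, the condition says that the VC dimension is finite.

### 1.1 Prior Works on Online Query Release

**Upper bounds.** Adding independent noise answers arbitrary adaptive queries with $n=O(\Gamma)$ (Dagan and Kur, 2022). We call this the *composition rate*. Over a finite universe, private multiplicative weights needs only $\mathrm{poly}(\log|X|,\log T,\log(1/\delta))$ records (Hardt and Rothblum, 2010). For large datasets, Nikolov et al. (2026) and Nikolov and Tang (2026) match the best offline error online, up to polylogarithmic factors that depend on $|X|$.

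These bounds give nothing better than composition over an infinite universe. There, Bun et al. (2017) answer thresholds with logarithmic dependence on $T$. Yan (2026) obtains polylogarithmic dependence for a related task, private prediction of non-adaptive queries for any VC class.

**Lower bounds.** Fingerprinting shows that the composition rate is optimal for unrestricted queries, even offline (Bun et al., 2014; Steinke and Ullman, 2016). Two lower bounds specific to the online model are closest to ours.

1. Bun et al. (2017) separate the offline and online models exponentially. Their hard queries are unions of about $n$ prefix sets, so the VC dimension of the hard class grows with the number of records it defeats.
2. Cohen et al. (2024) separate the models for a single class of bounded dimension. Thresholds need $\Omega(\log T)$ records online, while $\tilde O(\log^*T)$ suffice offline (Cohen et al., 2023), suppressing the dependence on $\delta$.

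To our knowledge, no fixed GC class was known to need more than polylogarithmically many records. Nor was any online algorithm known to beat composition for all GC classes.

### 1.2 Our Contributions

Our first result is that a single GC class can be almost as hard online as the class of all queries.

**Theorem 3.** For every function $\omega(T)\to\infty$ there is a GC class $Q$ of $[0,1]$-valued queries with the following property. For all large $T$, every private online algorithm for $Q$ that is $10^{-3}$-accurate on average needs $n\ge\Gamma/\omega(T)$.

The same class is easy offline. This follows from the net mechanism of Blum et al. (2013) and Roth (2010), as we recall in Appendix B.

**Observation 4.** For every GC class and every $\alpha>0$, there are offline $(1,0)$-DP algorithms that are $\alpha$-accurate on average with $n=O(1)$, and $\alpha$-accurate everywhere with $n=O(\log^2T)$.

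For average error, the gap between the two models therefore runs from a constant to nearly the composition rate.

**The late center problem.** All our lower bounds come from the following problem.

**Problem 5.** Fix a radius $\sigma$. The dataset consists of $n$ vectors in $[0,1]^T$, each within $\ell_\infty$ distance $\sigma$ of a *center* $u\in[0,1]^T$. At step $t$ the algorithm outputs an estimate $a_t$ of the mean of coordinate $t$, and only then is told $u_t$. Privacy is required for every fixed $u$.

If $u_t$ arrived one step earlier, the algorithm could achieve error $\sigma$ without looking at the data. The delay is costly even when the permitted error is far larger than $\sigma$.

**Theorem 6.** Fix $c>0$, let $T$ be large, and let $T^{-1/2+c}\le\sigma\le10^{-3}$. Every private algorithm for Problem 5 that is $10^{-3}$-accurate on average needs $n\ge\sigma\Gamma/1000$.

#### 1.2.1 Application I: Classes of polynomial dimension

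The dimension of the class in Theorem 3 grows very quickly as $\gamma\to0$. Polynomial hardness already occurs at every polynomial growth rate above $\gamma^{-2}$, the rate of linear queries in Hilbert space.

**Theorem 7.** For every real $p>2$ there is a class $Q$ of $[0,1]$-valued queries with $\mathrm{fat}_\gamma(Q)\le C_p\gamma^{-p}$ for all $\gamma>0$, such that every private online algorithm for $Q$ that is $10^{-3}$-accurate on average needs $n=\Omega\big(T^{1/2-1/p}\sqrt{\ln(1/\delta)}\big)$.

#### 1.2.2 Application II: Which classes beat composition

We complement the lower bounds with an algorithm showing that the factor $\omega(T)$ in Theorem 3 cannot be replaced by a constant. Together with Theorem 6, it gives a characterization.

**Theorem 8.** Let $Q$ be a class of $[0,1]$-valued queries.

(a) If $Q$ is a GC class, then for every $\alpha>0$ there is a private algorithm in the adaptive model that is $\alpha$-accurate everywhere with $n=o(\Gamma)$.

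(b) Otherwise, there is $\alpha>0$ such that even a private offline algorithm needs $n=\Omega(\Gamma)$ to be $\alpha$-accurate on average.

Part (a) is the new direction. Part (b) is a variant of the known fingerprinting bounds.

**Remark 9.** Theorems 3 and 7 use real-valued queries, and we claim no such lower bound for Boolean VC classes. We do not know whether the exponent in Theorem 7 is optimal, or what happens for $p\le2$. Theorem 8(a) is asymptotic, and its gain may appear only for very large $T$.

## 2 A Lower Bound for the Late Center Problem

### 2.1 Proof Overview

We draw the center at random and scatter the records around it. Since $u_t$ is unknown at step $t$, the answer can follow $u_t$ only by following the records. The answer is therefore correlated with the records' individual perturbations, by a total of order $\sigma$ per step. Privacy limits the correlation with any one record to about $\sqrt T$ over all steps. Hence about $\sigma\sqrt T$ records are needed.

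This is the score form of the fingerprinting argument (Dwork et al., 2015; Cai et al., 2021). We gain the factor $\sqrt{\ln(1/\delta)}$ by repeating records, following Steinke and Ullman (2016).

### 2.2 The Formal Details

Assume without loss of generality that $a_t\in[0,1]$. Let $\phi(z)=\frac{35}{32}(1-z^2)^3$ on $[-1,1]$, and let $S(z)=-\phi'(z)/\phi(z)=6z/(1-z^2)$. For $z$ with density $\phi$, the variable $S(z)$ is symmetric and
$$\mathbb E[zS(z)]=1,\qquad \mathbb E\,S(z)^2=10.5,\qquad \mathbb E|S(z)|^3<119 .$$

Put $k=\lfloor\frac12\ln(1/\delta)\rfloor$ and $m=\lceil n/k\rceil$. For large $T$ we have $\frac13\ln(1/\delta)\le k\le\sqrt T$. Draw $\zeta_t$ and $z^i_t$ independently from $\phi$, for $t\in[T]$ and $i\in[m]$, and set
$$u_t=\tfrac12+\tfrac14\zeta_t,\qquad x^i=u+\sigma z^i .$$
The dataset has $n$ records, consisting of at most $k$ copies of each $x^i$. Define $Z_i=\sum_t a_tS(z^i_t)$.

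**Claim 10.** $\sum_i\mathbb E Z_i\ge0.4\,\sigma T$.

*Proof.* The joint density of $(u,x^1,\dots,x^m)$ is continuously differentiable and compactly supported. Its logarithmic derivative in $u_t$ is
$$-4S(\zeta_t)+\sigma^{-1}\sum_iS(z^i_t).$$
With the records and the coins held fixed, $a_t$ does not depend on $u_t$. So $a_t$ times the derivative of the density integrates to zero over $u_t$. Using this, $\mathbb E[u_tS(\zeta_t)]=\frac14$ and Cauchy–Schwarz, we get
$$\sum_i\mathbb E[a_tS(z^i_t)]=4\sigma\,\mathbb E[a_tS(\zeta_t)]\ge\sigma\Big(1-4\sqrt{10.5\,\mathbb E(a_t-u_t)^2}\Big).$$
The mean of coordinate $t$ is within $\sigma$ of $u_t$, and $|a_t-u_t|\le1$. Accuracy therefore gives $\frac1T\sum_t\mathbb E(a_t-u_t)^2\le0.002$. Summing over $t$ and using concavity of the square root proves the claim. ∎

**Claim 11.** $\mathbb E Z_i\le139\sqrt{kT}$ for every $i$.

*Proof.* Let $s_t=S(z_t^i)\mathbf 1\{|S(z^i_t)|\le T^{1/4}\}$, and put $Y=\sum_ta_ts_t$ and $W=\sum_t|s_t|$. The third moment bound gives $\mathbb E|Z_i-Y|\le119\sqrt T$. Also $Y\le W\le T^{5/4}$ and $\mathbb EW\le4T$.

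Let $a'$ be the answers when every copy of $x^i$ is replaced by $u$, and let $Y'=\sum_ta'_ts_t$. The vector $a'$ is independent of $z^i$. For $\tau=15\sqrt{kT}$, Bernstein's inequality gives
$$\Pr[Y'>\tau]\le\exp\Big(-\frac{\tau^2}{21T+\frac23T^{1/4}\tau}\Big)\le e^{-7k}.$$

Now condition on $u,z^1,\dots,z^m$. This fixes $W$ and the two datasets, which differ in at most $k$ records. Applying group privacy and then averaging,
$$\mathbb E[W\mathbf 1\{Y>\tau\}]\le e^k\,\mathbb E[W\mathbf 1\{Y'>\tau\}]+e^k\delta\,\mathbb EW\le T^{5/4}e^{-6k}+4T\sqrt\delta\le1+4\sqrt T .$$
Thus $\mathbb EZ_i\le\tau+1+123\sqrt T\le139\sqrt{kT}$. ∎

*Proof of Theorem 6.* The two claims give $m\ge\sigma\sqrt{T/k}/350$. Hence $n\ge k(m-1)\ge\sigma\Gamma/607-k$. Since $\sigma\Gamma\ge T^c$ and $k\le T^{o(1)}$, this is at least $\sigma\Gamma/1000$ for large $T$. ∎

## 3 A Hard Glivenko–Cantelli Class

### 3.1 Proof Overview

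Coordinate queries express Problem 5 directly, but their dimension is unbounded. As in the prefix queries of Bun et al. (2017), we let a query read coordinate $t$ only from records whose earlier coordinates match the center. Our records match only approximately, so the test needs some tolerance. A sharp tolerance would again give unbounded dimension, because each coordinate of the center could be used to exclude a different record.

Instead, we let the weight of a record decrease with the *logarithm* of its distance from the center, over $j$ dyadic scales. Two weights then differ noticeably only if the two distances differ by a huge factor, and the triangle inequality permits few such patterns. That a large multiplicative margin simplifies metric balls is known from the study of margin classes (Ashlagi et al., 2026).

The resulting class has small dimension at all scales above roughly $1/j$, whatever the number of coordinates. A disjoint union over $j$ proves the theorem.

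### 3.2 The Formal Details

For integers $j,H\ge1$, define a class $Q_{j,H}$ on $[0,1]^H$ as follows. Let $d_t(x,u)=\max_{s<t}|x_s-u_s|$, with $d_1=0$, and let $\bar d_t=\max\{d_t,2^{-j}\}$. For every $t\le H$ and $u\in[0,1]^{t-1}$, the class contains
$$q_{t,u}(x)=x_t\,w_{t,u}(x),\qquad w_{t,u}(x)=\frac1j\log_2\frac1{\bar d_t(x,u)}\in[0,1].$$
We call $t$ the *depth* of the query. Note that $q_{t,u}(x)=x_t$ whenever $d_t(x,u)\le2^{-j}$.

#### 3.2.1 Localization

The next lemma holds for any nonnegative queries that have been assigned depths.

**Lemma 12.** Suppose $2m$ points are $\gamma$-shattered. Then there are a set $A$ of $m$ of them and a query $q_{t^*,u^*}$ such that $q_{t^*,u^*}\ge2\gamma$ on $A$, and $A$ is $\gamma$-shattered by queries of depth at most $t^*$.

*Proof.* Fix one query for each subset of the points. Among subsets of size at least $m$, choose one whose query $q_{t^*,u^*}$ is deepest, and let $A$ consist of $m$ of its points. Every witness is at least $\gamma$, since queries are nonnegative. Hence $q_{t^*,u^*}\ge2\gamma$ on $A$. The subsets that contain the complement of $A$ have size at least $m$, and their queries shatter $A$. ∎

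#### 3.2.2 The Key Lemma

**Lemma 13.** If $\gamma\le\frac12$ and $j\ge\frac2\gamma\log_2\frac4\gamma$, then $\mathrm{fat}_\gamma(Q_{j,H})\le C\gamma^{-3}$ for an absolute constant $C$.

*Proof.* Take $2m$ shattered points and apply Lemma 12. Every $x\in A$ has $w_{t^*,u^*}(x)\ge2\gamma$, so
$$d_{t^*}(x,u^*)\le2^{-2\gamma j}\le\gamma/4 .$$
Thus each coordinate before $t^*$ varies by at most $\gamma/2$ on $A$. By pigeonhole, there is $A'\subseteq A$ of size at least $m/\lceil2/\gamma\rceil^2$ on which coordinate $t^*$ and the witness also vary by at most $\gamma/2$.

Suppose a query $q_{t,u}$ with $t\le t^*$ puts $x\in A'$ above its witness and $y\in A'$ below its witness, each with margin $\gamma$. Then
$$\tfrac32\gamma\le q_{t,u}(x)-q_{t,u}(y)\le x_t\big(w_{t,u}(x)-w_{t,u}(y)\big)+\tfrac12\gamma .$$
So $w_{t,u}(x)-w_{t,u}(y)\ge\gamma$. In particular $\bar d_t(y,u)>2^{-j}$, and
$$d_t(y,u)\ge2^{\gamma j}\,\bar d_t(x,u).\tag{1}$$

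Write $A'=\{x^0,\dots,x^h\}$. For $i\ge1$, let $q_{t_i,u^i}$ be a query of depth at most $t^*$ that selects the subset $\{x^0,x^i\}$. Number the points so that $t_1\le\dots\le t_h$, and set
$$\rho_i=\max\{\bar d_{t_i}(x^0,u^i),\ \bar d_{t_i}(x^i,u^i)\}\in[2^{-j},1].$$
By (1), the triangle inequality and the monotonicity of $d_t$ in $t$,
$$(2^{\gamma j}-1)\rho_i\le d_{t_i}(x^0,x^{i+1})\le d_{t_{i+1}}(x^0,x^{i+1})\le2\rho_{i+1}.$$
Since $\gamma j\ge4$, this gives $\rho_{i+1}\ge2^{\gamma j/2}\rho_i$. Therefore $h\le1+2/\gamma$, and $m=O(\gamma^{-3})$. ∎

#### 3.2.3 The Reduction

*Proof of Theorem 3.* Decreasing $\omega$ only strengthens the claim, so assume $\omega(T)\le T^{1/4}$. Let $H_j$ be the largest $T$ with $\omega(T)<1000\cdot2^{j+1}$. Let $X$ be the disjoint union of the cubes $[0,1]^{H_j}$. Let $Q$ be the union of the classes $Q_{j,H_j}$, with each query extended by zero outside its own cube.

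We first check that $Q$ is a GC class. A shattered set lies in a single cube, because some query is positive on all of it. After removing one point, it is shattered by that cube's own queries. Hence
$$\mathrm{fat}_\gamma(Q)\le1+\sup_j\mathrm{fat}_\gamma(Q_{j,H_j}).$$
For fixed $\gamma$, Lemma 13 bounds all but finitely many terms by $C\gamma^{-3}$. The remaining terms are finite too. Indeed, $q_{t,u}(x)$ is Lipschitz in $u$ uniformly in $x$, so each $Q_{j,H_j}$ is totally bounded in the supremum norm.

Given a large $T$, put $j=\lfloor\log_2(\omega(T)/1000)\rfloor$ and $\sigma=2^{-j}$. Then $H_j\ge T$ and $1000/\omega(T)\le\sigma\le10^{-3}$. To solve Problem 5, pad the records with zeros, place them in cube $j$, and at step $t$ ask the query $q_{t,(u_1,\dots,u_{t-1})}$. Its value is exactly the mean of coordinate $t$. For each fixed $u$, the query sequence is fixed in advance. Theorem 6 gives $n\ge\sigma\Gamma/1000\ge\Gamma/\omega(T)$. ∎

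## 4 Beating Composition for Every Glivenko–Cantelli Class

### 4.1 Proof Overview

We partition the domain into cells and publish their approximate masses. We answer a query by averaging it within each cell and weighting the averages by the published masses. This is post-stratification (Holt and Smith, 1979). A record now affects an answer only through its *deviation from its cell's average*.

After each block of queries, we refine the partition according to those queries. An energy argument, as in the regularity lemma, shows that most records deviate little in most blocks. Cells whose deviations accumulate are retired, in the spirit of individual privacy accounting (Kaplan et al., 2021; Feldman and Zrnic, 2021). Retirement depends only on the queries and the published masses, so it has no further privacy cost.

The $\ell_2$ sensitivity of the answer sequence thus falls to $o(\sqrt T)/n$. Gaussian noise leaves a small fraction of inaccurate answers, which we repair with sparse vector tests.

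### 4.2 The Formal Details

The *dual* of $Q$ is the class of functions $q\mapsto q(x)$, for $x\in X$. The dual of a GC class is a GC class (Lemma 18). We use the following consequence of Mendelson and Vershynin (2003). For every GC class and every $\eta>0$ there is $N$ such that, under every finitely supported probability measure, the class has an $\eta$-cover in $L_2$ consisting of at most $N$ functions with values in $[0,1]$.

#### 4.2.1 The Stratified Algorithm

Fix $\eta\le1/36$, and let $N$ be such a bound for both $Q$ and its dual. Set
$$B=\lceil N/\eta^2\rceil,\qquad M=N^B,\qquad\theta=\frac{\eta}{BM},\qquad\nu=\frac{\eta\theta}{N+1}.$$
None of these depends on $T$. Assume $n\ge1/\nu$. Round $T$ up to a multiple of $B$, and divide time into $B$ blocks of length $L$.

Let $v_b(x)\in[0,1]^L$ list the values at $x$ of the queries in block $b$, and let $\|\cdot\|$ be the root-mean-square norm on $\mathbb R^L$. The algorithm builds nested partitions $\Pi_1=\{X\},\Pi_2,\dots$, each with at most $M$ cells. Cells of different partitions are treated as distinct objects. Write $C_b(x)$ for the cell of $x$ in $\Pi_b$, and $D(C)$ for the fraction of records in $C$.

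**Algorithm 1 (Stratify).** For $b=1,\dots,B$:

1. For each $C\in\Pi_b$, publish $h_C=D(C)+\mathcal N\big(0,B/(\eta T)\big)$.
2. If $b>1$, then for each $C\in\Pi_{b-1}$ with $h_C\ge\theta$ and each $x\in C$, define
$$\hat\mu_C=\frac1{h_C}\sum_{C'\in\Pi_b,\ C'\subseteq C}h_{C'}\,r_{b-1}(C'),\qquad \hat e_{b-1}(x)=\|r_{b-1}(x)-\hat\mu_C\| .$$
3. Call $x$ *active in block $b$* if $h_{C_i(x)}\ge\theta$ for all $i\le b$ and $\sum_{i<b}\hat e_i(x)^2\le\eta B$. This depends on $x$ only through $C_b(x)$.
4. Answer each query $q$ of the block by
$$\sum_{\text{active }C\in\Pi_b}h_C\;q(D\cap C)$$
plus fresh Gaussian noise of variance $\sqrt\eta$. An empty average is taken to be $0$.
5. Cover $\{v_b(x):x\in X\}$ within distance $\eta$ by at most $N$ vectors in $[0,1]^L$. Let $r_b(x)$ be the first of them within $\eta$ of $v_b(x)$. Refine $\Pi_b$ by the value of $r_b$ to obtain $\Pi_{b+1}$.

Fix a dataset $D$ and an analyst. Let $G$ be the event that $|h_C-D(C)|\le\nu$ for every published mass. Then $\Pr_D[G^c]\le e^{-\Omega(T)}$.

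For $C\in\Pi_b$, let $\mu_C$ be the average of $v_b$ over $D\cap C$, and put $e_b(x)=\|v_b(x)-\mu_{C_b(x)}\|$.

**Claim 14.** On $G$, if $b<B$ and $h_{C_b(x)}\ge\theta$, then $|\hat e_b(x)-e_b(x)|\le3\eta$.

*Proof.* Let $C=C_b(x)$, and let $\bar\mu$ be the average of $r_b$ over $D\cap C$. Then $\|\bar\mu-\mu_C\|\le\eta$. Moreover,
$$h_C(\hat\mu_C-\bar\mu)=\sum_{C'\subseteq C}\big(h_{C'}-D(C')\big)r_b(C')+\big(D(C)-h_C\big)\bar\mu$$
has norm at most $(N+1)\nu=\eta\theta$. So $\|\hat\mu_C-\mu_C\|\le2\eta$. Finally, $\|r_b(x)-v_b(x)\|\le\eta$. ∎

**Lemma 15 (Accuracy).** On $G$, every answer is within $23\eta$ of the truth before the noise of Step 4 is added.

*Proof.* Work in $L_2(D)$, and let $P_b$ be conditional expectation given $\Pi_b$. Let $g_1,\dots,g_N$ be an $\eta$-cover of $Q$ in this space. The operators $P_{b+1}-P_b$ are projections onto mutually orthogonal subspaces. For every $q\in Q$,
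$$\|(P_{b+1}-P_b)q\|_{L_2(D)}^2\le2\eta^2+2\sum_i\|(P_{b+1}-P_b)g_i\|_{L_2(D)}^2 ,$$
and the last term sums over $b$ to at most $2N$. Since $r_b$ is constant on the cells of $\Pi_{b+1}$, we also have $\mathbb E_{x\sim D}\|v_b(x)-P_{b+1}v_b(x)\|^2\le\eta^2$. Pythagoras now gives
$$\mathbb E_{x\sim D}\sum_be_b(x)^2\le3\eta^2B+2N\le5\eta^2B.\tag{2}$$
This holds for every transcript, so adaptivity plays no role.

The records that ever lie in a cell with $h_C<\theta$ have total mass at most $BM(\theta+\nu)\le2\eta$. Any other record that becomes inactive has $\sum_b\hat e_b(x)^2>\eta B$. By Claim 14, it then has
$$\sum_be_b(x)^2\ge\tfrac12(\eta B-18\eta^2B)\ge\eta B/4 .$$
By (2) and Markov's inequality, these records have mass at most $20\eta$. Using $h_C$ in place of $D(C)$ adds error at most $M\nu\le\eta$. ∎

**Lemma 16 (Privacy).** There is an absolute constant $K$ such that, for large $T$ and $n\ge K\eta^{1/4}\Gamma$, Stratify is $(\frac12,\frac\delta2)$-DP in the adaptive model.

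*Proof.* Let $D'$ be obtained from $D$ by replacing $x$ with $x'$. Fix the analyst's coins and a transcript in the event $G$ for $D$. The transcript determines the queries, the partitions and the active cells, so these are the same under $D$ and $D'$.

Any point $y\in X$ is active in an initial segment of the blocks. Apply Claim 14 to all but the last of them, and use $e_b(y)\le1$ for the last. This gives
$$\sum_{b:\ y\text{ active}}e_b(y)^2\le2\eta B+18\eta^2B+1\le3\eta B.\tag{3}$$

For an active cell $C\in\Pi_b$ we have $D'(C)\ge h_C-2\nu\ge h_C/2$. The average of $v_b$ over $D'\cap C$ differs from $\mu_C$ by exactly
$$\frac{\mathbf 1\{x'\in C\}(v_b(x')-\mu_C)-\mathbf 1\{x\in C\}(v_b(x)-\mu_C)}{n\,D'(C)} .$$
So the vector of noiseless answers in block $b$ moves, in the norm $\|\cdot\|$, by at most
$$\tfrac2n\big(e_b(x)\mathbf 1\{x\text{ active}\}+e_b(x')\mathbf 1\{x'\text{ active}\}\big).$$
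By (3), the squared shifts of all $T$ answers sum to at most $48\eta T/n^2$. The squared shifts of all published masses sum to at most $2B/n^2$.

Let $\Delta_i$ be the shift of the $i$-th Gaussian release divided by its standard deviation. It is determined by the preceding transcript, and on $G$,
$$\sum_i\Delta_i^2\le V:=50\sqrt\eta\,T/n^2 .$$
Under $D$ the privacy loss is $\sum_i(\Delta_i\xi_i+\Delta_i^2/2)$, where the $\xi_i$ are independent standard Gaussians. For every $s$, the variable $\exp\big(s\sum_i\Delta_i\xi_i-\frac{s^2}2\sum_i\Delta_i^2\big)$ has mean $1$. So the probability that $G$ holds and the loss exceeds $V/2+\sqrt{2V\ln(4/\delta)}$ is at most $\delta/4$.

This bound on the loss is at most $\frac12$ if $K$ is large enough. Also $\Pr_D[G^c]\le\delta/4$ for large $T$. ∎

#### 4.2.2 Repairing the Inaccurate Answers

Repairing rare errors by the sparse vector technique (Dwork et al., 2009) is an idea of Steinke and Ullman (2016), which Ghazi et al. (2021) iterate. We need an online form whose cost vanishes with the fraction of errors.

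**Lemma 17.** Let $f\le\frac14$. Suppose that, against every analyst, the expected number of answers of an algorithm with error above $\alpha$ is at most $fT$. Then its answers can be corrected online so that all errors are at most $5\alpha$ with probability at least $1-4\sqrt f$. The correction uses a fixed collection of interactive $(\varepsilon_i,0)$-DP algorithms with
$$\sum_i\varepsilon_i^2=O\Big(\sqrt f\,\ln^2(1/f)\cdot\frac{T}{\alpha^2n^2}\Big),$$
where the implied constant is absolute.

*Proof.* For $\ell\ge0$, let
$$f_\ell=256^{-\ell}f,\qquad \kappa_\ell=2^{-\ell}\alpha,\qquad\beta_\ell=\kappa_\ell/\ln(3/f_{\ell+1}).$$
Let $\alpha_0=\alpha$ and $\alpha_{\ell+1}=\alpha_\ell+2\kappa_\ell$, so that $\alpha_\ell\le5\alpha$ for all $\ell$.

Each answer passes in order through the levels $\ell$ with $\sqrt{f_\ell}\,T\ge1$. Level $\ell$ works in *runs*. A run begins by drawing an exponential variable $\tau$ of mean $\beta_\ell/2$. On receiving an answer $a$ to a query $q$, it draws fresh logistic noise $\xi$ of scale $\beta_\ell$, and it *fires* if
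$$|a-q(D)|+\xi\ge\alpha_\ell+\kappa_\ell+\tau .$$
Firing replaces $a$ by $q(D)+\mathrm{Lap}(\beta_\ell)$ and ends the run. We abort as soon as some level $\ell$ has fired more than $\sqrt{f_\ell}\,T$ times.

*Privacy.* Each run is $(5/(n\beta_\ell),0)$-DP, by the usual sparse vector argument. Raising $\tau$ by $1/n$ preserves all non-firings on a neighboring dataset, at cost $2/(n\beta_\ell)$. Raising the final $\xi$ by $2/n$ preserves the firing, at the same cost. The Laplace answer costs $1/(n\beta_\ell)$. Level $\ell$ has at most $2\sqrt{f_\ell}\,T$ runs, so
$$\sum_i\varepsilon_i^2\le\frac{50\sqrt f\,T}{\alpha^2n^2}\sum_{\ell\ge0}4^{-\ell}\ln^2(3/f_{\ell+1}),$$
which is the stated bound.

*Accuracy.* Consider the process without the abort rule. Call an answer entering level $\ell$ *bad* if its error exceeds $\alpha_\ell$. We claim that the expected number of these is at most $f_\ell T$. For $\ell=0$ this is the hypothesis. An answer can leave level $\ell$ with error above $\alpha_{\ell+1}$ in two ways.

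- It is replaced, and the Laplace noise is too large. This has probability at most $e^{-\kappa_\ell/\beta_\ell}=f_{\ell+1}/3$ per query.
- It enters with error above $\alpha_\ell+2\kappa_\ell$ and is missed. Given $\tau$, the odds of a miss against a firing are at most $e^{(\tau-\kappa_\ell)/\beta_\ell}$. So a run has at most $\mathbb E\,e^{(\tau-\kappa_\ell)/\beta_\ell}=2f_{\ell+1}/3$ such misses in expectation, and at most $T$ runs receive a query.

This proves the claim. An answer that is not bad causes a firing with probability at most $f_{\ell+1}/3$, so level $\ell$ fires at most $2f_\ell T$ times in expectation. By Markov's inequality, the probability of an abort is at most $\sum_\ell2\sqrt{f_\ell}\le3\sqrt f$. If $\ell^*$ is the first unused level, then some final error exceeds $\alpha_{\ell^*}$ with probability at most $f_{\ell^*}T\le\sqrt f$. ∎

*Proof of Theorem 8(a).* Fix $\alpha\in(0,1)$. Take $\eta\le1/36$ so small that $23\eta\le\alpha/2$ and that $f:=5\sqrt\eta/\alpha^2$ satisfies $4\sqrt f\le\alpha$. By Lemma 15 and Chebyshev's inequality, Stratify satisfies the hypothesis of Lemma 17 for large $T$. The repaired algorithm is therefore $5\alpha$-accurate everywhere.

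Adaptively interleaved interactive DP algorithms obey the same $(\varepsilon,\delta)$ composition bounds as non-interactive ones (Lyu, 2022; Vadhan and Zhang, 2023). In particular, pure DP algorithms with $\sum_i\varepsilon_i^2\le V$ are together $\big(V/2+\sqrt{2V\ln(2/\delta)},\,\delta/2\big)$-DP (Bun and Steinke, 2016). Combining this with Lemma 16, the whole algorithm is private for large $T$ once
$$n\ge K'\Big(\eta^{1/4}+\frac{f^{1/4}\ln(1/f)}{\alpha}\Big)\Gamma,$$
where $K'$ is absolute. The coefficient of $\Gamma$ tends to $0$ with $\eta$. Replacing $\alpha$ by $\alpha/5$ completes the proof. ∎

## Appendix A: Hard Classes of Polynomial Dimension

We prove Theorem 7. Let $\psi(z)=\min\{1,(2-2z)_+\}$. On $X=[0,1]^{\mathbb N}$, let $Q$ consist of the queries
$$q_{t,u}(x)=x_t\,\psi\Big(\sum_{s<t}|x_s-u_s|^p\Big),\qquad t\ge1,\ u\in[0,1]^{t-1}.$$

**The lower bound.** Take $\sigma=(2T)^{-1/p}$. If $t\le T$ and $d_t(x,u)\le\sigma$, then $q_{t,u}(x)=x_t$. The reduction of Section 3.2.3 and Theorem 6 give $n\ge\sigma\Gamma/1000$, as required.

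**The dimension.** Here $\lesssim$ hides constants that depend only on $p$. Take $2m$ points that are $\gamma$-shattered, and apply Lemma 12 to obtain $x^1,\dots,x^m$ and $(t^*,u^*)$. Let $y^i$ be $x^i-u^*$ restricted to the coordinates before $t^*$. Then $\|y^i\|_p\le1$.

Consider a query $q_{t,u}$ with $t\le t^*$ that is nonzero at some $x^i$. Put $v_s=u_s-u^*_s$ for $s<t$, and $v_s=0$ otherwise. By the triangle inequality, $\|v\|_p\le2$.

For $F\subseteq\mathbb R^m$, let $R(F)=\mathbb E\sup_{f\in F}\sum_i\epsilon_if_i$, where the $\epsilon_i$ are independent uniform signs. Define
$$U=\{(x^i_t)_i:t\le t^*\}\cup\{0\},\qquad W=\Big\{\Big(\sum_{s<t}|y^i_s-v_s|^p\Big)_i:\ t\le t^*,\ \|v\|_p\le2\Big\}.$$
On our points, each shattering query is the coordinatewise product of a vector in $U$ and a vector in $\psi(W)$. The contraction principle says that applying an $L$-Lipschitz function coordinatewise multiplies $R$ by at most $L$. Together with the identity $ab=\frac14\big((a+b)^2-(a-b)^2\big)$, it gives
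$$\gamma m\le2R(U)+4R(W).\tag{4}$$

Put $A_s=\big(\sum_i|y^i_s|^{2p-2}\big)^{1/2}$ and $B_s=\big(\sum_i|y_s^i|^2\big)^{1/2}$. Subadditivity of $z\mapsto z^{p/(2p-2)}$ and Minkowski's inequality give, respectively,
$$\sum_sA_s^{p/(p-1)}\le m,\qquad\sum_sB_s^p\le m^{p/2}.\tag{5}$$
For $t<t^*$ we have $x^i_t=u^*_t+y^i_t$. So Khintchine's inequality and (5) yield
$$R(U)\le2\sqrt m+\mathbb E\Big\|\sum_i\epsilon_iy^i\Big\|_p\lesssim\sqrt m .$$

To bound $R(W)$, write $|y-v|^p=|v|^p+|y|^p+J(y,v)$ and treat the three terms separately.

The first term does not depend on $i$, so it contributes at most $2^p\sqrt m$.

For the second, $F_i(t)=\sum_{s<t}|y^i_s|^p$ is nondecreasing in $t$ and equals $\int_0^1\mathbf 1\{F_i(t)>h\}\,dh$. For each $h$, the sets $\{i:F_i(t)>h\}$ are nested, so there are at most $m+1$ of them. The contribution is thus at most $\sqrt{2m\ln(m+1)}$.

For the third, note that $J(y,0)=0$ and that, by the mean value theorem,
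$$|\partial_vJ(y,v)|\lesssim|y|^{p-1}+|y||v|^{p-2}.$$
Let $Z_s(r)=\sum_i\epsilon_i\,\partial_vJ(y^i_s,r)$ and $\lambda=m^{1-1/p}$. Adding and subtracting $\lambda\|v\|_p^p$ gives
$$\sup_{\|v\|_p\le2}\sum_{s,i}\epsilon_iJ(y^i_s,v_s)\le2^p\lambda+\sum_s\int_{\mathbb R}\big(|Z_s(r)|-\lambda|r|^{p-1}\big)_+\,dr .$$
Let $\rho_s=\max\{(A_s/\lambda)^{1/(p-1)},\,B_s/\lambda\}$. By (5), $\sum_s\rho_s^p\le2$. By Khintchine's inequality,
$$\big(\mathbb E|Z_s(r)|^{p+1}\big)^{1/(p+1)}\lesssim A_s+B_s|r|^{p-2}\le2\lambda\rho_s\max\{\rho_s,|r|\}^{p-2}.$$
For $|r|\le\rho_s$, the expected integrand is therefore $\lesssim\lambda\rho_s^{p-1}$. For $|r|>\rho_s$, the inequality $(z-c)_+\le z^{p+1}/c^p$ shows that it is $\lesssim\lambda\rho_s^{p+1}r^{-2}$. So the $s$-th integral has expectation $\lesssim\lambda\rho_s^p$, and the third term contributes $\lesssim\lambda$ in total.

Since $p>2$, inequality (4) now reads $\gamma m\lesssim m^{1-1/p}$. Hence $m\lesssim\gamma^{-p}$. ∎

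## Appendix B: The Offline Model

We begin with a real-valued form of the duality argument of Assouad (1983).

**Lemma 18.** If $\mathrm{fat}_\gamma(Q)=\infty$, then for every $T$ there are queries $q_1,\dots,q_T\in Q$, a level $r$, and points $x^b$ for $b\in\{\pm1\}^T$, such that $b_t(q_t(x^b)-r)\ge\gamma/2$ for all $b$ and $t$. Consequently, a class is GC if and only if its dual is.

*Proof.* A sufficiently large shattered set contains $2^T$ points whose witnesses lie within $\gamma/2$ of a single level $r$. Index these points by $b$, and let $q_t$ select those with $b_t=1$. This shows that the dual has infinite dimension at scale $\gamma/2$. Applying the same argument to the dual gives the converse. ∎

*Proof of Theorem 8(b).* Choose $\gamma$ with $\mathrm{fat}_\gamma(Q)=\infty$, set $\alpha=\gamma/2000$, and take the queries and points of Lemma 18.

The convex hull of the vectors $(q_t(x^b))_t$ contains the cube $r+[-\gamma/2,\gamma/2]^T$. Indeed, in any direction, choosing $b$ to be the sign pattern of that direction shows that the hull extends at least as far as the cube. So for each $y\in[0,1]^T$ there is a distribution $P_y$ on the points under which each $q_t$ has mean $r+\gamma(y_t-\frac12)$.

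Suppose a private offline algorithm is $\alpha$-accurate on average with $n$ records. Averaging its answers over disjoint groups of records gives such an algorithm for any multiple of $n$. Choose a multiple $n'$ with $10^6/\gamma^2\le n'\le n+10^6/\gamma^2$.

To solve Problem 5, replace each record $y$ by an independent sample from $P_y$, run the algorithm, and output $\frac12+(a_t-r)/\gamma$. This is private, and its average error is at most
$$\frac1\gamma\Big(\alpha+\frac1{2\sqrt{n'}}\Big)\le10^{-3}.$$
Theorem 6 with $\sigma=10^{-3}$ gives $n'\ge10^{-6}\,\Gamma$, so $n=\Omega(\Gamma)$. ∎

*Proof of Observation 4.* The dual class is GC. So the set $\{(q_t(x))_t:x\in X\}$ has an $\alpha/4$-cover of size $N$, where $\ln N=O(1)$ in the root-mean-square norm (Mendelson and Vershynin, 2003) and $\ln N=O(\log^2T)$ in the maximum norm (Alon et al., 1997).

By uniform convergence, there is $k=k(Q,\alpha)$ such that every dataset is matched within $\alpha/4$, on all of $Q$, by some $k$ points. Hence one of the at most $N^k$ averages of $k$ cover vectors lies within $\alpha/2$ of the true answer vector.

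The distance to the true answer vector has sensitivity $1/n$. So the exponential mechanism finds an average within distance $3\alpha/4$, with probability at least $1-\alpha/4$, from $n=O\big((k\ln N+\ln(4/\alpha))/\alpha\big)$ records. The two norms give the two claims. ∎
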